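# GLOBAL UNIFORM CONVERGENCE OF AN ENERGY-BASED MULTILEVEL SCALAR QUANTIZATION SCHEME BEYOND NEARLY CONSTANT DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal quantizers are centroidal Voronoi tessellations, and the Lloyd iteration for computing them deteriorates as the number $k$ of generators grows. In one dimension, Du and Emelianenko gave a convergence theorem for a multilevel scheme that is uniform in $k$, for densities within $O(1/k)$ of a constant. This paper removes that restriction for a version of their scheme that minimizes the distortion itself and solves its subproblems, which have bounded dimension, exactly. For every positive $C^2$ density on a compact interval and every $\gamma\in(0,1)$, each cycle reduces the excess over the global minimum by the factor $\gamma$, from any initial guess, provided the coarsest grid exceeds a size depending only on the density and $\gamma$. With companded unknowns and relaxation blocks of sufficiently large fixed size, the same holds from the second cycle on for $C^3$ densities with regular end behavior of von Mises type. These include finite Gaussian mixtures and Student densities of finite variance. Log-concavity is not assumed.

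**Key words.** Optimal quantization, centroidal Voronoi tessellation, subspace correction, companding, global convergence, uniform convergence

## 1. Introduction

Quantization replaces a continuous distribution by finitely many representative values, a basic step in signal compression and numerical integration [8, 9]. Let $\rho$ be a density on an interval $\Omega$. Generators $z_1\le\dots\le z_k$ divide $\Omega$ into Voronoi cells, and their *energy*, or *distortion*, is

$$\mathcal H(z)=\int_\Omega\min_i|x-z_i|^2\rho(x)\,dx. \tag{1.1}$$

An *optimal quantizer* is a global minimizer of $\mathcal H$. Each of its generators is the centroid of its own cell, so it defines a *centroidal Voronoi tessellation* (CVT). In general $\mathcal H$ is not convex, and a CVT need not be optimal.

Lloyd's method [15] repeatedly moves the generators to the centroids. Its linear convergence is known under log-concavity assumptions [7, 13], but the convergence factor tends to one as $k$ grows, even for constant $\rho$. Multigrid methods with observed rates nearly independent of $k$ were developed by Koren, Yavneh and Spira [14] and by Di, Emelianenko and Nash [5]. Preconditioned and two-grid methods appear in [12].

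The closest earlier result is that of Du and Emelianenko [6]. They apply successive corrections along hat functions to a dynamically preconditioned energy. Their main theorem gives a contraction factor independent of $k$ for $\rho=1+\epsilon g$, with $g$ smooth and $\epsilon=O(1/k)$. Thus it covers no fixed nonconstant density as $k\to\infty$, and we know of no later uniform convergence proof that does. The general theories of subspace correction in [4, 17] assume convexity. Caglioti, Golse and Iacobelli [3], who studied the gradient flow of $\mathcal H$ for densities $C^2$-close to a constant, showed that convexity can fail for other densities even in the continuum limit.

We keep the structure of the cycle in [6], namely energy minimization along hat functions followed by a coarse grid solve. We minimize the distortion itself instead of the preconditioned functional, sweep from fine to coarse, and build each hat function on the current mesh. All subproblems are solved exactly. For any prescribed $\gamma\in(0,1)$, we prove contraction by $\gamma$ toward the *global* minimum in the following situations.

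1. The density is positive and $C^2$ on $[0,1]$, and the coarsest grid has at least $m_0(\rho,\gamma)$ intervals. The initial guess is arbitrary. For $\rho=1+\epsilon g$ with $g\in C^2$ and $\epsilon$ small *independently of $k$*, no coarse grid condition is needed.
2. The density is again positive and $C^2$ on $[0,1]$, the scheme is run in companded coordinates, and $k\ge k_0(\rho,\gamma)$. Only scalar minimizations are then needed.
3. The density is $C^3$ and may vanish, blow up or have an infinite tail at either end, subject to Condition B below. Here the unknowns are distinct companded cell boundaries, the finest relaxations act on blocks of a size depending on $\rho$ and $\gamma$, and contraction holds from the second cycle on.

The proof rests on homogeneity. For a constant density the energy is a homogeneous cubic in the gaps. A block in equilibrium therefore stays in equilibrium when a coarser correction stretches it, and one sweep solves the problem. For other densities, we show that a sweep regularizes the mesh and leaves a residual much smaller than the displacement it produces.

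Several tools are classical. Companding with the point density $\rho^{1/3}$ goes back to [1, 16], hierarchical bases are analyzed in [18], and their orthogonality in one dimension is also used in [6]. The requirement of a sufficiently fine coarsest grid is familiar from nonlinear multigrid theory [11]. None of the estimates of [6] is used below.

Section 2 describes the algorithm and section 3 contains the convergence theory. Section 4 verifies the hypotheses for standard densities, and section 5 concludes.

## 2. The energy-based multilevel algorithm

Multiplying $\rho$ by a constant does not affect the problem, so we assume $\int_\Omega\rho^{1/3}=1$. The *compander* and its inverse are

$$\Phi(x)=\int_{\inf\Omega}^x\rho^{1/3},\qquad X=\Phi^{-1}.$$

A *configuration* is a vector $0=y_0\le y_1\le\dots\le y_N=1$. We write $\Delta v_i=v_i-v_{i-1}$ and call $d_i=\Delta y_i$ the *gaps*. We use three choices of unknowns, each giving an energy of the form

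$$F(y)=\sum_{i=1}^N\kappa_i\,d_i^3\,\sigma_i(y_{i-1},d_i). \tag{2.1}$$

**(G) Generators.** Here $\Omega=[0,1]$, $N=k+1$, $y_i=z_i$ and $F=\mathcal H$. Let $\chi_1(u)=(1-u)^2$, $\chi_N(u)=u^2$, and $\chi_i(u)=\min(u,1-u)^2$ otherwise. Then

$$\kappa_i=\int_0^1\chi_i\in\{\tfrac13,\tfrac1{12}\},\qquad \sigma_i(s,d)=\frac1{\kappa_i}\int_0^1\chi_i(u)\rho(s+ud)\,du.$$

In particular $\sigma_i(s,0)=\rho(s)$.

**(CG) Companded generators.** The energy is the same, but $y_i=\Phi(z_i)$. The coefficient $\sigma_i$ of (G) is replaced by

$$\theta^3\sigma_i(X(s),\theta d),\qquad \theta=\theta(s,d)=\int_0^1X'(s+ud)\,du.$$

Since $X'=\rho(X)^{-1/3}$, the new coefficient satisfies $\sigma_i(s,0)=1$.

**(CT) Companded thresholds.** Here $\Omega$ may be unbounded, $N=k$, the cells are $(X(y_{i-1}),X(y_i))$, and the generators are their centroids. With $J=1/X'=\rho(X)^{1/3}$, the distortion is

$$F(y)=\sum_{i=1}^NW(y_{i-1},y_i),\qquad W(s,t)=\min_\zeta\int_s^t(X-\zeta)^2J^2\,dy. \tag{2.2}$$

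This is (2.1) with $\kappa_i=1/12$ and $\sigma_i(s,d)=\sigma(s,d)=12W(s,s+d)/d^3$.

In each case $F^*=\min F$ is the distortion of an optimal $k$-point quantizer. We denote a minimizer by $y^*$.

### 2.1. Space decomposition

Fix integers $p,m\ge1$ with $pm\le N$, and define $L$ by $pm2^L\le N<pm2^{L+1}$. Group the gaps into $m2^L$ consecutive *blocks of level* $0$, each with between $p$ and $2p$ gaps. The *children* of such a block are its individual gaps.

For $1\le\ell\le L$, join the blocks of level $\ell-1$ in consecutive pairs. Each pair forms a block of level $\ell$ and constitutes its two children. The number $|B|$ of gaps in a block $B$ of level $\ell$ satisfies $p2^\ell\le|B|\le p2^{\ell+1}$. Finally, the *root* has the $m$ blocks of level $L$ as children.

Suppose that $B$ occupies an interval $[A,A+D]$. Its *shape* consists of the fractions $q_i=d_i/D$, or equivalently the relative positions $u_i=(y_i-A)/D$. A block of length zero is assigned the *balanced shape* $q_i\propto\kappa_i^{-1/2}$.

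For a configuration with positive gaps, let $\mathbf V_B$ be the space of displacements that vanish at all nodes not interior to $B$ and are affine functions of $y_i$ on each child of $B$. If $B$ has two children, $\mathbf V_B$ is spanned by one hat function. Successive linear interpolation gives

$$\{v:\ v_0=v_N=0\}=\bigoplus_B\mathbf V_B, \tag{2.3}$$

where the sum includes the root.

### 2.2. Description of the algorithm

To *relax* a block is to minimize $F$ over the nonnegative lengths of its children, while the endpoints of the block and the shapes of the children stay fixed. Any global minimizer may be chosen. For two children of positive length, this is an exact line search along a hat function. Nothing is done if the block has one child or has length zero.

**Algorithm 2.1. Fine-to-coarse correction cycle**

*Input:* a configuration $y$.

*Output:* a configuration $y^+$.

*Method:*

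1. For $\ell=0,\dots,L$, relax every block of level $\ell$.
2. Relax the root (the coarse grid solve).

Repeating the cycle produces iterates $y^0,y^1,\dots$ with nonincreasing energy. Every subproblem has fewer than $\max(2p,m)$ unknowns. One evaluation of all the subproblem objectives involves $O(k\log k)$ summands of (2.1).

We record three simple facts. When a block is relaxed, its endpoints are still those of the input. Afterwards it is only moved affinely, so it keeps its shape unless it is shrunk to a point. Finally, $y^*$ is a possible output for the input $y^*$, so statements about outputs apply to it.

## 3. The global convergence theory

We consider two classes of densities.

**Condition A.** The density is positive and $C^2$ on $\Omega=[0,1]$. We put

$$\Lambda=\|(\log\rho)'\|_\infty+\|(\log\rho)''\|_\infty .$$

**Condition B.** The density is positive and $C^3$ on an open interval $\Omega$, and $\rho^{1/3}$ is integrable. The functions $\min(y,1-y)^j(\log J)^{(j)}(y)$, $j=1,2,3$, are bounded on $(0,1)$, and the limits

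$$a_0=\lim_{y\to0}y(\log J)'(y),\qquad a_1=-\lim_{y\to1}(1-y)(\log J)'(y)$$

exist and exceed $-1/2$.

The existence of these limits is the classical von Mises condition for the density $\rho^{1/3}$; see [2] for background.

Under Condition A, the positive constants $c,C$ depend only on an upper bound for $\Lambda$. Under Condition B they depend only on $\rho$. They never depend on $N$, $m$, $p$ or the input. We write $f\asymp g$ for $cg\le f\le Cg$, and call a configuration *regular* if $d_i\asymp1/N$ for all $i$.

### 3.1. Technical lemmas

Displacements with $v_0=v_N=0$ are measured by

$$\|v\|^2=N\sum_{i=1}^N(\Delta v_i)^2.$$

Note that $\max_i|v_i|\le\|v\|$. The dual norm is $\|\cdot\|_*$, and $\|v\|_B$ is defined by restricting the sum to $B$. Our aim is to prove, for suitable configurations, the three inequalities

$$\|y-y^*\|^2\le CN^2\,(F(y)-F^*), \tag{3.1}$$

$$F(y)-F^*\le CN^2\,\|F'(y)\|_*^2, \tag{3.2}$$

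$$N^2\|F'(y^+)\|_*\le\eta\,\|y^+-y\|, \tag{3.3}$$

the last with a small $\eta$.

To a shape we attach the numbers

$$\mu(B)=\Big(\sum_{i\in B}\kappa_iq_i^3\Big)^{-1/2},\qquad I(B)=\max_{i\in B}\big|\log\big(\sqrt{\kappa_i}\,q_i\,\mu(B)\big)\big|.$$

The balanced shape has $\mu(B)=\sum_{i\in B}\kappa_i^{-1/2}$ and $I(B)=0$. A bound on $I(B)$ gives $q_i\asymp1/\mu(B)$, and hence $\mu(B)\asymp|B|$. Let $F_B$ denote the part of the sum (2.1) that belongs to $B$.

**Lemma 3.1.** *Let $B$ have positive length and two children $B_1,B_2$, and put $\mu_j=\mu(B_j)$. Suppose that, for some $\lambda>0$, all competitors in the relaxation of $B$ satisfy*

$$e^{-\varepsilon}\le\frac{F_B}{\lambda\sum_{i\in B}\kappa_id_i^3}\le e^{\varepsilon}. \tag{3.4}$$

*Then after relaxation $\mu(B)\ge e^{-\varepsilon}(\mu_1+\mu_2)$. If also $I(B_j)\le\bar I$ and $\varepsilon$ is small in terms of $\bar I$, then*

$$I(B)\le\max_jI(B_j)+C(\bar I)\sqrt\varepsilon .$$

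*Proof.* Let $\tau$ be the fraction of the length given to $B_1$, and let $\tau_0=\mu_1/(\mu_1+\mu_2)$. For $\tau\ge0$ we have

$$\tau^3/\tau_0^2\ge\tau_0+3(\tau-\tau_0)+2(\tau-\tau_0)^2/\tau_0.$$

Adding the same inequality for $1-\tau$ and $1-\tau_0$ gives

$$\frac{(\mu_1+\mu_2)^2}{\mu(B)^2}=\frac{\tau^3}{\tau_0^2}+\frac{(1-\tau)^3}{(1-\tau_0)^2}\ge1+8(\tau-\tau_0)^2.$$

At the minimizer the left side is at most $e^{2\varepsilon}$, by comparison with $\tau=\tau_0$. This proves the first claim and shows that $|\tau-\tau_0|\le C\sqrt\varepsilon$ for $\varepsilon\le1$.

The sizes of the children differ by at most a factor of two, so the bound $\bar I$ keeps $\tau_0$ away from $0$ and $1$. In passing from $B_1$ to $B$, the number $\sqrt{\kappa_i}q_i\mu$ is multiplied by

$$\frac{\tau}{\tau_0}\cdot\frac{\mu(B)}{\mu_1+\mu_2}=1+O(\sqrt\varepsilon).$$

The same argument applies to $B_2$. □

**Lemma 3.2.** *If $y$ is regular and $r_B$ is the norm of the restriction of $F'(y)$ to $\mathbf V_B$, then $\|F'(y)\|_*^2\le C\sum_Br_B^2$.*

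*Proof.* The decomposition (2.3) is orthogonal for the product $\sum_i\Delta v_i\Delta w_i/d_i$. Indeed, let $v\in\mathbf V_B$ and $w\in\mathbf V_{B'}$, with $B'$ inside a child of $B$. Then $\Delta v_i/d_i$ is constant on $B'$ and $\sum_{i\in B'}\Delta w_i=0$. For regular $y$, the norm of this product is equivalent to $\|\cdot\|$. Hence the components of $v=\sum v_B$ satisfy $\sum\|v_B\|^2\le C\|v\|^2$, and the Cauchy–Schwarz inequality finishes the proof. □

**Positive densities.** From here through Proposition 3.6 we assume Condition A, take $p=1$, and use (G) or (CG). The functions $\sigma_i$ are $C^2$ on the triangle $s,d\ge0$, $s+d\le1$. They satisfy $\sigma_i\asymp1$, and their first and second derivatives are $O(\Lambda)$. In particular,

$$F\asymp\sum_id_i^3,\qquad F^*\asymp N^{-2}.$$

In (CG), the identity $\sigma_i(s,0)=1$ also gives

$$|\sigma_i-1|+|\partial_s\sigma_i|\le C\Lambda d,\qquad \Lambda d+|\partial_s^2\sigma_i|\le\omega(d), \tag{3.5}$$

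with a nondecreasing function $\omega\le C\Lambda$ that depends only on $\rho$ and tends to zero as $d\to0$. The last property holds because $\partial_s^2\sigma_i$ is uniformly continuous and vanishes at $d=0$, and there are only three distinct functions $\sigma_i$.

**Lemma 3.3.** *For every $m$ and every input, $F(y^+)\le C_0F^*$, where $C_0$ depends only on an upper bound for $\Lambda$.*

*Proof.* Let $D_B$ be the length of $B$ in the input. Then (3.4) holds with $\varepsilon=C\Lambda D_B$. Thus every block with two children has $\mu(B)\ge e^{-CD_B}(\mu_1+\mu_2)$ after relaxation. When $D_B=0$ this follows from our convention on shapes.

Let $B_1,\dots,B_m$ be the children of the root, and let $B$ range over the levels $0,\dots,L$. By induction and Jensen's inequality,

$$\sum_j\mu(B_j)\ge\sum_{i=1}^N\exp\Big(-C\sum_{B\ni i}D_B\Big)\ge N\exp\Big(-\frac CN\sum_B|B|D_B\Big)\ge cN,$$

since $\sum_B|B|D_B\le\sum_{\ell\le L}2^{\ell+1}\le4N$. In the coarse solve, lengths proportional to $\mu(B_j)$ give an energy of at most $C(\sum_j\mu(B_j))^{-2}\le CN^{-2}$. □

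For the next three statements, fix $K\ge1$ and assume that the input satisfies $F(y)\le KF^*$. We work in one of the following cases:

- (i) (G), with $m$ sufficiently large in terms of $\rho$ and $K$;
- (ii) (G), with any $m$, and $\Lambda\le1$ sufficiently small in terms of $K$;
- (iii) (CG), with $m=1$, and $N$ sufficiently large in terms of $\rho$ and $K$.

The constants $c,C$ remain independent of $K$. By Hölder's inequality, any block or single gap $B$ of a configuration with energy at most $KF^*$ has length

$$D_B\le CK^{1/3}(|B|/N)^{2/3}. \tag{3.6}$$

**Lemma 3.4.** *The output is regular, and every relaxation of a block of positive length gives positive length to all its children.*

*Proof.* We first show, by induction on the level, that $I(B)\le1$ after relaxation for all blocks below the root. By Lemma 3.1 it suffices to have (3.4) on level $\ell$ with numbers $\varepsilon_\ell$ for which $\sum_\ell\sqrt{\varepsilon_\ell}$ is small.

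In cases (i) and (ii), (3.6) allows $\varepsilon_\ell=C\Lambda K^{1/3}(2^\ell/N)^{2/3}$. Then

$$\sum_\ell\sqrt{\varepsilon_\ell}\le C(\Lambda K^{1/3}m^{-2/3})^{1/2},$$

which is small. In case (iii), the induction hypothesis bounds the gaps of every competitor by $CD_B/|B|$. By (3.5) we may take $\varepsilon_\ell=CK^{1/3}N^{-2/3}2^{-\ell/3}$, which again suffices. For $m=1$ the proof is complete.

It remains to treat the coarse solve in (G). Let $D_j$ be the output length of $B_j$. By (3.6), $\Lambda D_j$ is small. If $D_j>0$, the derivative of $F_{B_j}$ under an outward motion of either endpoint, with the shape fixed, equals

$$\pi_j\,(1+O(\Lambda D_j)),\qquad \pi_j=3F_{B_j}/D_j\asymp(D_j/\mu(B_j))^2.$$

This derivative is positive. Hence no $D_j$ vanishes: moving a small length $t$ from a block of positive length to an adjacent block of length zero would gain order $t$ and cost $O(t^3)$.

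Stationarity now gives $|\log\pi_{j+1}-\log\pi_j|\le C\Lambda(D_j+D_{j+1})$. Since $\sum D_j=1$, all the $\pi_j$ are comparable. Since $\sum\mu(B_j)\asymp N$, it follows that $d_i\asymp D_j/\mu(B_j)\asymp1/N$ for $i\in B_j$. □

In particular, $y^*$ is regular and $F'(y^*)=0$.

**Proposition 3.5.** *Inequality (3.1) holds for all configurations with energy at most $KF^*$, and (3.2) holds for all regular configurations.*

*Proof.* We first work in the coordinates (CG). By (3.5), the second derivative of $\kappa_id_i^3(\sigma_i-1)$ in the direction $v$ is bounded in absolute value by

$$C\Lambda d_i^2(\Delta v_i)^2+C\Lambda d_i^3|v_{i-1}\Delta v_i|+Cd_i^3\omega(d_i)v_{i-1}^2\le C\Lambda d_i^2(\Delta v_i)^2+Cd_i^3\omega(d_i)\|v\|^2.$$

The second derivative of $\kappa_id_i^3$ is at least $\frac12d_i(\Delta v_i)^2$.

Let $y$ be regular, let $F(y')\le KF^*$, and put $v=y'-y$. At the point $y+\tau v$, $0\le\tau\le1$, we have

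$$\sum_id_i^3\le CKN^{-2},\qquad c(1-\tau)/N\le d_i\le\bar d:=\min(1,CK^{1/3}N^{-2/3}).$$

In each of the three cases, $\Lambda\bar d$ and $K\omega(\bar d)$ are as small as we wish; in case (i) we use $N\ge m$. Therefore

$$F''(y+\tau v)(v,v)\ge\big(c(1-\tau)-CK\omega(\bar d)\big)N^{-2}\|v\|^2,$$

and Taylor's formula gives

$$F(y')\ge F(y)+F'(y)v+cN^{-2}\|v\|^2. \tag{3.7}$$

Taking $y=y^*$ proves (3.1). Taking $y'=y^*$ and minimizing the right side over $v$ proves (3.2).

To pass to (G), write $z=X(y)$ and $z'=X(y')$, and note that $z$ is regular exactly when $y$ is. We have $\Delta z_i=\theta(y_{i-1},d_i)\,d_i$, where $\theta$ is bounded and Lipschitz. So for regular $y$,

$$|\Delta(z'-z)_i|\le C|\Delta v_i|+CN^{-1}\|v\|.$$

Thus $\|z'-z\|\le C\|y'-y\|$, which transfers (3.1). Similarly $\|(X'(y_i)v_i)_i\|\le C\|v\|$ for every displacement $v$. By the chain rule, the dual norm of the gradient in (CG) is at most $C$ times that in (G). This transfers (3.2). □

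**Proposition 3.6.** *Inequality (3.3) holds with $\eta=C\Lambda/m$ in cases (i) and (ii). In case (iii) it holds with a number $\eta=\eta(\rho,K,N)$ that tends to zero as $N\to\infty$.*

*Proof.* We apply Lemma 3.2 at $y^+$. The root has $r_B=0$, by Lemma 3.4 and stationarity. Take another block $B$, with output shape $(q_i,u_i)$, and let $v\in\mathbf V_B$. For $A,D\ge0$ with $A+D\le1$, define

$$G(A,D)=\sum_{i\in B}\kappa_i\Big[3q_i^2\sigma_i\Delta v_i+Dq_i^3\big(\partial_s\sigma_i\,v_{i-1}+\partial_d\sigma_i\,\Delta v_i\big)\Big],$$

where $\sigma_i$ and its derivatives are evaluated at $(A+Du_{i-1},Dq_i)$. If $B$ has this shape and occupies $[A,A+D]$, then $F'v=D^2G(A,D)$.

Let $(A^0,D^0)$ and $(A^+,D^+)$ be the input and output positions of $B$. We claim that $G(A^0,D^0)=0$. By Lemma 3.4, the shape of $B$ has not changed since its relaxation. If $D^0>0$, the claim is therefore the stationarity condition of that relaxation. If $D^0=0$, the shape is balanced, so $\kappa_iq_i^2\sigma_i(A^0,0)$ is independent of $i$, and the claim follows from $\sum_{i\in B}\Delta v_i=0$.

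Put $S=|B|^{-2}\sum_{i\in B}|\Delta v_i|$, and recall that $q_i\asymp1/|B|$ and $\max|v_i|\le\sum_{i\in B}|\Delta v_i|$. In (G), differentiating $\tilde G=G/\rho(A)$ gives

$$|\partial_D\tilde G|\le C\Lambda S,\qquad|\partial_A\tilde G|\le C\Lambda DS. \tag{3.8}$$

For the second bound, note that $\partial_A[\sigma_i/\rho(A)]$ vanishes at $D=0$ and has $D$-derivative $O(\Lambda)$.

Move from $(A^0,D^0)$ to $(A^+,D^+)$ by shrinking the length to $\min(D^0,D^+)$, translating, and then expanding. This path stays in the domain of $G$, so

$$|G(A^+,D^+)|\le C\Lambda S\big(|D^+-D^0|+D^+|A^+-A^0|\big).$$

Let $w=y^+-y$ and $h=|B|/N$. Then $D^+\asymp h$, $|D^+-D^0|\le h^{1/2}\|w\|_B$, $|A^+-A^0|\le\|w\|$ and $S\le|B|^{-2}h^{1/2}\|v\|$. Hence

$$N^4r_B^2\le C\Lambda^2\big(h^2\|w\|_B^2+h^3\|w\|^2\big).$$

The sum over level $\ell$ is at most $C\Lambda^2(2^\ell/N)^2\|w\|^2$. Since $2^L/N\le1/m$, summing over the levels proves the first assertion.

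In (CG) we take $\tilde G=G$. Along the same path all gaps are at most $\bar d=\min(1,CK^{1/3}N^{-2/3})$, by (3.6). Thus (3.5) gives $|\partial_s\sigma_i|\le CD/|B|$ and $|\partial_s^2\sigma_i|\le\omega(\bar d)$. The terms of $\partial_AG$ and $\partial_DG$ containing a $d$-derivative of $\sigma_i$ sum to $O(DS/|B|)$ and $O(S/|B|)$, respectively. So (3.8) holds with $|B|^{-1}+\omega(\bar d)$ in place of $\Lambda$. Summing as before gives

$$\eta^2\le C\big((L+1)N^{-2}+\omega(\bar d)^2\big)\to0.\qquad\square$$

**Densities with tails.** For the rest of this subsection we assume Condition B, take $m=1$, and use (CT). The cells nearest the ends need no longer resemble cells of a constant density, however large $k$ is, so they require a separate argument.

For a cell $[s,t]$, let $M=\int_s^tJ^2$ be its mass and $\zeta$ its centroid, and put

$$R_+=J(t)(X(t)-\zeta),\qquad R_-=J(s)(\zeta-X(s)).$$

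Differentiation with respect to an endpoint lying in $(0,1)$ gives

$$\begin{gathered}\partial_tW=R_+^2,\qquad\partial_sW=-R_-^2,\\ \partial_tR_-=\frac{J(s)J(t)}MR_+,\qquad\partial_sR_+=-\frac{J(s)J(t)}MR_-,\\ \partial_tR_+=1+\Big(\frac{J'(t)}{J(t)}-\frac{J(t)^2}M\Big)R_+,\qquad\partial_sR_-=-1+\Big(\frac{J'(s)}{J(s)}+\frac{J(s)^2}M\Big)R_-.\end{gathered}\tag{3.9}$$

We also set

$$i^*=\min(i,N+1-i),\qquad[v]_i=|\Delta v_i|+\frac{|v_{i-1}|+|v_i|}{i^*}.$$

Hardy's inequality $\sum(v_i/i)^2\le4\sum(\Delta v_i)^2$, valid when $v_0=0$, applied from both ends yields

$$\sum_i[v]_i^2\le CN^{-1}\|v\|^2. \tag{3.10}$$

**Lemma 3.7.** *There is $\alpha\in(0,1)$ such that the following hold.*

*(a) A cell of length $d$ has energy at most $Cd^3$, and bisecting it lowers the energy by at least $cd^3$. In particular $\sigma\asymp1$ and $F^*\asymp N^{-2}$.*

*(b) Merging adjacent cells of lengths $d'\le d''$ raises the energy by at most $C(d')^\alpha(d'')^{3-\alpha}$.*

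*(c) A cell at distance $\delta>0$ from $\{0,1\}$ has $|\sigma-1|\le Cd/\delta$.*

*(d) At a regular configuration with $N\ge2$, the functions $P_i(y)=W(y_{i-1},y_i)-d_i^3/12$ satisfy*

$$|P_i'v|\le\frac{C[v]_i}{N^2\,i^*},\qquad|P_i''(v,w)|\le\frac{C[v]_i[w]_i}{N\,i^*}.$$

*Proof.* Choose $\beta\in(0,1/2)$ with $a_0,a_1>-\beta$. Condition B gives

$$-\frac\beta y-\frac C{1-y}\le(\log J)'(y)\le\frac Cy+\frac\beta{1-y}.$$

Let the cell $[s,t]$ have length $d$ and midpoint $\bar y$, and put $b(y)=(d/\min(y-s,t-y))^\beta$. If $s<y\le y'\le\bar y$, then $y'/y\le d/(y-s)$ and $1-y'\ge(1-y)/2$. Integrating the lower bound above gives $J(y)\le Cb(y)J(y')$. The right half of the cell is symmetric. Since $X'=1/J$, we obtain

$$J(y)\le Cb(y)J(\bar y),\qquad J(y)|X(y)-X(\bar y)|\le Cd\,b(y). \tag{3.11}$$

Also $J\asymp J(\bar y)$ on the middle half of the cell.

(a) Since $2\beta<1$, (3.11) shows that the mass is finite and that

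$$W(s,t)\le\int_s^t(X-X(\bar y))^2J^2\le Cd^3. \tag{3.12}$$

The two halves have masses $M_1,M_2\asymp dJ(\bar y)^2$. Their centroids $\zeta_1,\zeta_2$ lie on opposite sides of $X(\bar y)$. Integration over the middle half of the cell shows that each is at distance at least $cd/J(\bar y)$ from $X(\bar y)$. The gain from bisection is therefore

$$\frac{M_1M_2}{M_1+M_2}(\zeta_2-\zeta_1)^2\ge cd^3.$$

(b) Let $[s,t]$ be the merged cell. The longer piece has mass at least $cdJ(\bar y)^2$. By (3.12) and Jensen's inequality, its centroid $\zeta$ satisfies $J(\bar y)|\zeta-X(\bar y)|\le Cd$. Then (3.11) gives $J(y)|X(y)-\zeta|\le Cd\,b(y)$. Assigning the shorter piece to $\zeta$ thus costs at most $Cd^{2+2\beta}(d')^{1-2\beta}$. Take $\alpha=1-2\beta$.

(c) With $j(u)=J(s+ud)/J(s)$ and $x(u)=\int_0^u1/j$, we have

$$\frac{\sigma(s,d)}{12}=\int_0^1x^2j^2-\Big(\int_0^1xj^2\Big)^2\Big/\int_0^1j^2.$$

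Suppose $d\le C\delta$. Then $j\asymp1$, and the derivatives of $j$ of order $r\le3$ in $(s,d)$ are $O(\delta^{-r})$. The same bounds follow for $\sigma$. As $\sigma(s,0)=1$, integration in $d$ gives

$$|\partial_s^r(\sigma-1)|\le Cd\,\delta^{-r-1},\qquad r=0,1,2.$$

This proves (c) for $d\le\delta$. For $d>\delta$ it follows from (a).

(d) For $1<i<N$ we have $d\asymp1/N$ and $\delta\asymp i^*/N$. By the bounds just obtained, $P=d^3(\sigma-1)/12$, as a function of $(s,d)$, satisfies

$$|P_d|\le\frac{Cd^2}{i^*},\quad|P_s|\le\frac{Cd^2}{(i^*)^2},\quad|P_{dd}|\le\frac{Cd}{i^*},\quad|P_{sd}|\le\frac{Cd}{(i^*)^2},\quad|P_{ss}|\le\frac{Cd}{(i^*)^3}.$$

These imply the claim. For $i=1$ only $t$ varies. There $J(t)\asymp J(\bar y)$, $M\asymp dJ(t)^2$, $R_+\le Cd$ and $|J'(t)/J(t)|\le C/d$. So (3.9) gives $|\partial_tW|\le Cd^2$ and $|\partial_t^2W|\le Cd$, as required. The case $i=N$ is symmetric. □

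The first step of the next proof is a standard exchange argument in quantization; compare [10].

**Lemma 3.8.** *If $p$ is sufficiently large, every input with positive gaps has a regular output, and no relaxation produces a gap of length zero. The minimizer $y^*$ is regular.*

*Proof.* Consider an optimal partition of an interval of positive length into a given number of cells. Merge its shortest cell with a neighbor, and then bisect the longest cell. Optimality and Lemma 3.7(a),(b) give

$$c\,d_{\max}^3\le C\,d_{\min}^\alpha d_{\max}^{3-\alpha}.$$

Thus $d_{\min}\asymp d_{\max}$. So $y^*$ is regular, and every relaxed block of level $0$ has $I(B)\le I_0$, with $I_0$ independent of $p$.

Suppose that the children of $B$ satisfy $I\le I_0+1$. In any competitor, the $j$th gap from the nearer end of a child lies at distance at least $c(j-1)$ times its own length from $\{0,1\}$. By Lemma 3.7(a),(c), it has $|\sigma-1|\le C/j$. Averaging over each child of positive length gives (3.4) with $\lambda=1$ and $\varepsilon=C|B|^{-1}\log|B|$.

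The square roots of these numbers, summed over the levels, total at most $Cp^{-1/4}$. For large $p$, Lemma 3.1 and induction therefore give $I(B)\le I_0+1$ on all levels. □

**Proposition 3.9.** *If $p$ is sufficiently large, (3.1) and (3.2) hold at every output of an input with positive gaps.*

*Proof.* We construct a convex set containing all such outputs, including $y^*$, on which

$$F''(v,v)\ge cN^{-2}\|v\|^2. \tag{3.13}$$

Then (3.7) holds on this set, and the result follows as in Proposition 3.5.

*Step 1: the limiting profile at an end.* The function $W_\lambda(s,t)=\lambda^{-3}W(\lambda s,\lambda t)$ is the cell energy associated with $J_\lambda(y)=J(\lambda y)/J(\lambda)$. As $\lambda\to0$, Condition B gives $J_\lambda\to y^{a_0}$ in $C^1_{\rm loc}(0,\infty)$. Let $W_0$ be the cell energy associated with $y^{a_0}$.

By (3.9), the first two derivatives of $W_\lambda$ converge to those of $W_0$, locally uniformly on $0<s<t$. The same holds for the $t$-derivatives at $s=0$. Indeed, $J_\lambda(y)/J_\lambda(y')\le(y'/y)^\beta$ for bounded $y\le y'$ and small $\lambda$, so the integrands defining $M$ and $R_+$ are dominated by a multiple of $y^{-2\beta}$.

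In an output, the ratios $y_i/y_1$ with $i\le p$ are those created by the relaxation of the first block. At that moment the interior nodes of this block were stationary, and its first gap was at most $C/p$. Hence every subsequential limit $(t_i)_{i\ge0}$ of these ratios, as $p\to\infty$, satisfies $t_0=0$, $t_1=1$, $\Delta t_i\asymp1$, and

$$R_+(t_{i-1},t_i)=R_-(t_i,t_{i+1}),\qquad i\ge1, \tag{3.14}$$

where $R_\pm$ are computed from $y^{a_0}$. Since $\partial_tR_->0$, these equations determine the sequence. By compactness, $y_i/y_1\to t_i$ for each $i$ as $p\to\infty$, uniformly in $N$ and in the input.

*Step 2: coercivity of the profile.* We use Jacobi's substitution $v_i=t_i\xi_i$, also known as the ground state representation. Since $W_0$ is homogeneous of degree three, Euler's identity for its first derivatives gives, on the cell $[t_{i-1},t_i]$ with $i\ge2$,

$$W_0''(v,v)=b_i\,t_{i-1}t_i(\Delta\xi_i)^2+2R_+^2\,t_i\xi_i^2-2R_-^2\,t_{i-1}\xi_{i-1}^2,$$

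where $b_i=-\partial_s\partial_tW_0$. On the first cell only the middle term is present.

For $i\ge2$, the function $y^{a_0}$ varies by a bounded factor over the cell. So $R_\pm\asymp1$, and (3.9) gives $b_i\asymp1$. Summing over the first $\nu\ge2$ cells and using (3.14), we obtain

$$\sum_{i=1}^\nu W_0''(v,v)\ge c\Big(\sum_{i=2}^\nu\frac{t_{i-1}t_i}{\Delta t_i}(\Delta\xi_i)^2+t_\nu\xi_\nu^2\Big)=c\sum_{i=1}^\nu\frac{(\Delta v_i)^2}{\Delta t_i}, \tag{3.15}$$

with $c$ independent of $\nu$. The equality follows by telescoping the identity

$$(\Delta v_i)^2=t_{i-1}t_i(\Delta\xi_i)^2+\Delta t_i\,(t_i\xi_i^2-t_{i-1}\xi_{i-1}^2).$$

*Step 3: the convex set.* Let $\mathcal K$ consist of the configurations that are regular with the constants of Lemma 3.8 and satisfy

$$|y_i-t_iy_1|\le\varepsilon y_1\qquad(i\le\nu),$$

together with the corresponding conditions at the right end. This set is defined by linear inequalities, so it is convex.

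For fixed $\nu$, take $\varepsilon$ small and then $p>2\nu$ large. By Step 1, $\mathcal K$ contains all outputs. Apply the convergence in Step 1 with $\lambda=y_1\asymp1/N$. By (3.15) and continuity, at any point of $\mathcal K$ the first $\nu$ cells contribute at least $cN^{-1}\sum_{i\le\nu}(\Delta v_i)^2$ to $F''(v,v)$, with $c$ still independent of $\nu$. The last $\nu$ cells are treated in the same way.

By Lemma 3.7(d), every other cell contributes at least

$$\tfrac12d_i(\Delta v_i)^2-C(N\nu)^{-1}[v]_i^2.$$

With (3.10) we get $F''(v,v)\ge(c-C/\nu)N^{-2}\|v\|^2$. Choosing $\nu$ large at the outset proves (3.13). □

**Proposition 3.10.** *If $p$ is sufficiently large and the input is regular, (3.3) holds with $\eta=Cp^{-1/2}$.*

*Proof.* Let $w=y^+-y$, and fix a block $B$ and $v\in\mathbf V_B$. Give $B$ its output shape, and move its endpoints at constant speed, in unit time, from their input to their output positions. Throughout this motion the nodes of $B$ are part of a regular configuration. Their velocity $\tilde w$ is the affine interpolant of the two endpoint values of $w$.

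If $D$ is the current length of $B$, then

$$D^{-2}F'v=\frac14\sum_{i\in B}q_i^2\Delta v_i+D^{-2}\sum_{i\in B}P_i'v.$$

The left side vanishes at the start, by stationarity, and the first sum is constant in time. The time derivative of the remaining term is

$$D^{-2}\sum_{i\in B}\Big(P_i''(\tilde w,v)-\frac{2\dot D}{D}P_i'v\Big).$$

Put $\phi_B=\max_{i\in B}[\tilde w]_i$. We have $D\asymp|B|/N$ and $|\dot D|/D\le CN\phi_B$. Lemma 3.7(d) and (3.10) now give

$$|F'(y^+)v|\le\frac{C\phi_B}N\sum_{i\in B}\frac{[v]_i}{i^*}\le CN^{-3/2}\phi_B\|v\|. \tag{3.16}$$

We claim that

$$\phi_B\le\frac C{|B|}\sum_{j\in B}[w]_j. \tag{3.17}$$

Let $T=\sum_{j\in B}|\Delta w_j|$, so that $|\Delta\tilde w_i|\le CT/|B|$. If $B$ touches neither end, it has a block of the same level on each side. The numbers $i^*$, $i\in B$, are then comparable and at least $|B|/2$. Also $\max|\tilde w|\le|w_j|+T$ for every $j\in B$, and averaging over $j$ proves (3.17). If $B$ touches only the left end, then $|\tilde w_i|\le CiT/|B|$ and $i^*\ge i/2$, which again proves it. The right end is symmetric. If $B$ touches both ends, then $\tilde w=0$.

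By (3.17), the Cauchy–Schwarz inequality and (3.10), the sum of $\phi_B^2$ over level $\ell$ is at most $C(p2^\ell N)^{-1}\|w\|^2$. Thus (3.16) gives $\sum_Br_B^2\le Cp^{-1}N^{-4}\|w\|^2$, and Lemma 3.2 completes the proof. □

### 3.2. Uniform convergence theorems

Let $E_n=F(y^n)-F^*$ be the excess over the optimal distortion after $n$ cycles of Algorithm 2.1.

**Theorem 3.11.** *Assume Condition A, let $p=1$, and let $\gamma\in(0,1)$. There are $m_0(\rho,\gamma)$, $\Lambda_0(\gamma)>0$ and $k_0(\rho,\gamma)$ such that, for every initial configuration,*

$$E_1\le CF^*,\qquad E_{n+1}\le\gamma E_n\quad(n\ge0)$$

*in each of the following cases:*

- *(i) the unknowns are (G), $m\ge m_0$ and $k+1\ge m$;*
- *(ii) the unknowns are (G), $\Lambda\le\Lambda_0$ and $k+1\ge m\ge1$;*
- *(iii) the unknowns are (CG), $m=1$ and $k\ge k_0$.*

*In cases (i) and (ii), also $E_{n+1}\le C\Lambda^2m^{-2}E_n$ for $n\ge1$. The constant $C$ depends only on an upper bound for $\Lambda$.*

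**Theorem 3.12.** *Assume Condition B, and use the unknowns (CT) with $m=1$. There are $C$ and $p_0>C$, depending only on $\rho$, such that for all $k\ge p\ge p_0$ and every strictly increasing initial configuration,*

$$E_1\le CF^*,\qquad E_{n+1}\le\frac Cp\,E_n\quad(n\ge1).$$

Both theorems yield error bounds that do not involve the initial guess.

**Corollary 3.13.** *In the setting of either theorem, let $\gamma<1$ be the contraction factor. Then for $n\ge1$,*

$$\frac{F(y^n)-F^*}{F^*}\le C\gamma^{n-1},\qquad\max_i|y_i^n-y_i^*|\le C\gamma^{(n-1)/2}.$$

*In particular, a relative error $\varepsilon\le1/2$ in the distortion is reached in $O(\log(1/\varepsilon))$ cycles, uniformly in $k$ and in the initial configuration.*

### 3.3. Proof of Theorems 3.11 and 3.12

Suppose that (3.1) holds at $y^n$ and $y^{n+1}$, that (3.2) holds at $y^{n+1}$, and that (3.3) holds for the cycle between them. Since $E_{n+1}\le E_n$,

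$$\begin{aligned}E_{n+1}&\le CN^2\|F'(y^{n+1})\|_*^2\le C\eta^2N^{-2}\|y^{n+1}-y^n\|^2\\&\le C\eta^2(E_{n+1}+E_n)\le C\eta^2E_n.\end{aligned}\tag{3.18}$$

For Theorem 3.11, the bound on $E_1$ is Lemma 3.3. Put $K=1+C_0/\gamma$. If $F(y^n)>KF^*$, the same lemma gives

$$E_{n+1}\le C_0F^*=\gamma(K-1)F^*\le\gamma E_n.$$

If $F(y^n)\le KF^*$, we choose the thresholds so that Lemma 3.4 and Propositions 3.5 and 3.6 apply with this $K$. Then (3.18) holds. By Proposition 3.6, we obtain $C\eta^2\le\gamma$ after increasing $m_0$ or $k_0$, or decreasing $\Lambda_0$. For $\Lambda\le1$ all constants are absolute, so $\Lambda_0$ depends only on $\gamma$. For $n\ge1$ we always have $F(y^n)\le C_0F^*\le KF^*$, which gives the factor $C\Lambda^2m^{-2}$ in cases (i) and (ii).

For Theorem 3.12, Lemma 3.8 shows that $y^n$ is regular for all $n\ge1$. By Lemma 3.7(a), $F(y^1)\le CF^*$. For $n\ge1$, both $y^n$ and $y^{n+1}$ are outputs of inputs with positive gaps. Propositions 3.9 and 3.10 therefore give (3.18) with $\eta^2=C/p$.

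The corollary follows by iteration, using (3.1) and $F^*\asymp N^{-2}$. □

## 4. Examples

First let $\rho=1+\epsilon g$ with $g\in C^2[0,1]$, the family studied in [6]. Here $\Lambda=O(|\epsilon|)$ as $\epsilon\to0$. Theorem 3.11(ii) applies for all $k$ in a range of $\epsilon$ that does not depend on $k$, and gives the factor $O(\epsilon^2)$ from the second cycle on. Parts (i) and (iii) apply for every $\epsilon$ that keeps $\rho$ positive.

To check Condition B, put $U=-\log\rho$ and $r=\min(\Phi,1-\Phi)/\Phi'$. By the chain rule, the three functions in Condition B are polynomials in $rU'$, $r^2U''$ and $r^3U'''$, so it suffices to bound these. The exponent $a$ at an end is the limit of $-rU'/3$, with the derivative taken in the inward direction. The following three types of ends are admissible, in any combination.

*A power at a finite end.* Let $\rho=x^bg(x)$, where $x$ is the distance to the end, $b>-1$, and $g$ is positive and $C^3$ up to the end. Then $r\sim3x/(b+3)$ and $U^{(j)}=O(x^{-j})$. The exponent is $a=b/(b+3)>-1/2$.

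*A power tail.* Let $\rho=|x|^{-b}g(1/x)$, where $b>3$ and $g$ is positive and $C^3$ near zero. Then $r\sim3|x|/(b-3)$ and $U^{(j)}=O(|x|^{-j})$. The exponent is $a=b/(b-3)$.

*A rapidly decaying tail.* Suppose that $\rho\to0$, $\rho^{1/3}$ is integrable, $U'\ne0$ near the end, $U''/(U')^2\to0$, and $U'''/(U')^3$ is bounded. The function $\rho^{1/3}/|U'|$ has inward derivative $\rho^{1/3}(1/3+o(1))$. Its limit at the end is zero, since otherwise $U'$ would be integrable. Hence $r\sim3/|U'|$ and $a=1$.

Theorem 3.12 therefore covers the Gaussian, logistic, lognormal, gamma and beta densities, all finite Gaussian mixtures, and Student densities with more than two degrees of freedom. In the first two types, the restrictions on $b$ are exactly those needed for finite mass and finite distortion.

## 5. Conclusion

In one dimension, the uniform convergence of energy-based multilevel quantization is not limited to nearly constant densities. Under Condition A or B, with a coarse grid or a block size chosen independently of $k$, the fine-to-coarse cycle converges globally to the optimal quantizer with any prescribed contraction factor.

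The analysis assumes exact solution of the subproblems and gives no numerical values for $m_0$, $\Lambda_0$, $k_0$ or $p_0$. It does not cover densities with interior zeros or corners, such as the Laplace density. Inexact relaxations and higher dimensions also remain to be treated.
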